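# Near Optimal Learning via Approximate State Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that lumps similar states together no longer faces a Markov process, because the behavior of an abstract state depends on how it was reached. We show that this costs little, even when the agent has a single stream of experience and no resets. To every abstraction of every environment we attach a *certified gain*: the largest average reward that a Bellman inequality on the abstract states can guarantee. We give an agent that earns this gain with regret $\tilde O(BS\sqrt{AT})$, for $S$ abstract states, $A$ actions, $T$ steps and value span $B$. This matches the classical bound for learning a true $S$-state MDP. For an $\varepsilon$-approximate $Q^*$ abstraction, the only further loss is $\varepsilon$ per step, which is optimal. The same guarantee holds for a much coarser type of abstraction. Every environment of span $B$ has one with $O(AB/\varepsilon)$ states, and this size is tight for certification, whereas $Q^*$ abstractions can be exponentially large in $A$. We also show that Boltzmann abstractions support efficient learning with no assumption on their normalizing terms.

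## 1 Introduction

An agent in a large world has to act on a summary of its situation. The theory of state abstraction asks how much such a summary may discard. Abel, Hershkowitz and Littman [2] gave one answer for Markov Decision Processes (MDPs): if merged states are nearly alike in one of four senses, then solving the smaller, abstract MDP yields nearly optimal behavior.

That answer assumes the abstract MDP is given, and a learning agent has no such object. Which ground states it meets within an abstract state depends on its earlier actions, so the abstract rewards and transitions shift as it learns. Abel et al. closed with several open directions, three of which concern us:

- treating approximate abstractions online;
- finding what is necessary for bounded error;
- finding the limits of compression.

The difficulty is greatest without resets, where there is no final time step from which to work backward. For abstractions that only approximately preserve values, the best regret bound we know in this setting grows as $T^{4/5}$ [10].

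We argue that a learner needs only one thing from an abstraction: that *some* abstract policy can be proved good by *some* abstract value function. We call such a proof a certificate. It is a one-sided inequality, it places no condition on the other actions, and it does not require the abstract process to be Markov or stationary. Our main theorem says that an agent can do as well as the best certificate, up to regret $\tilde O(BS\sqrt{AT})$.

This has three consequences. First, an $\varepsilon$-approximate $Q^*$ abstraction can be used at the optimal $\sqrt T$ rate while losing only $\varepsilon$ per step. No horizon, diameter or number of states multiplies $\varepsilon$. Second, it suffices to preserve the optimal value and one good action, which permits exponentially more compression. Third, the agent can be given any countable list of abstractions and compete with all of them.

The main agent takes time exponential in $S$. We also give an agent with regret $\tilde O(T^{2/3})$ that stores $O(S)$ numbers.

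Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 defines certificates. Section 5 states and proves the results. Section 6 gives four domains that show where they cannot be improved.

## 2 MDPs and Learning without Resets

An MDP has a countable state space $\mathcal S_G$, a set $\mathcal A$ of $A$ actions, and transition probabilities $\mathcal T(s,a,s')$. Rewards lie in $[0,1]$ and have mean $\mathcal R(s,a)$. We write $(\mathcal Tf)(s,a)=\sum_{s'}\mathcal T(s,a,s')f(s')$ and $\operatorname{sp}(f)=\sup f-\inf f$. Entire histories may serve as states, so the setting includes partially observed, non-stationary and adversarial environments.

The agent interacts for $T\ge2$ steps along one trajectory $s_1,a_1,r_1,s_2,\dots$. When we compare with optimal behavior, we make the usual assumption that there are a constant $\rho^*$ and a bounded function $V^*$ with
$$V^*(s)=\max_aQ^*(s,a),\qquad Q^*(s,a)=\mathcal R(s,a)-\rho^*+(\mathcal TV^*)(s,a).$$
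This holds in every finite weakly communicating MDP, and $\rho^*$ is the optimal average reward. The *regret* is $T\rho^*-\sum_tr_t$. The *gap* of an action is $\Delta(s,a)=V^*(s)-Q^*(s,a)$.

Throughout, $\delta\in(0,1)$ is a failure probability, $B\ge2$ is an integer, and
$$L=\ln(4ABT^3/\delta).$$
The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

## 3 Related Work

### 3.1 Approximate State Abstraction

Li, Walsh and Littman [19] classified exact abstractions, and Abel et al. [2] bounded the loss of approximate ones. Van Roy [24] showed that suitable weights on ground states remove a factor of the horizon from such bounds.

Hutter [15] observed that every environment has a $Q^*$ abstraction whose size does not depend on the environment, though it is exponential in $A$. He also showed that preserving only optimal values and actions is not enough for the abstract MDP to give a good policy. Majeed and Hutter [20] avoid the exponential size by changing the process so that actions are chosen one bit at a time. We keep the process and drop the abstract MDP.

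Our benchmark is essentially the pessimistic value used in bounded-parameter MDPs [14] and in game-based abstraction [17]. Those works compute it from a known model.

### 3.2 Learning with an Abstraction

For a true MDP with $S$ states, regret $\tilde O(BS\sqrt{AT})$ is due to Jaksch, Ortner and Auer [16], with $B$ the diameter, and to Bartlett and Tewari [6], with $B$ the span. Ortner, Maillard and Ryabko [22] allow abstractions that are approximately Markov. They pay the approximation error times the diameter at each step.

For $Q^*$ abstractions, Dong, Van Roy and Zhou proved $\sqrt T$ regret in episodic problems [9] and $T^{4/5}$ regret without resets [10]. Each bound has an additional term linear in the approximation error. Their agents are computationally simple.

One-sided guarantees also arise in games against an unobserved opponent. For episodic problems, Tian et al. [23] obtained regret of order $T^{2/3}$. Appel and Kosoy [3] obtained order $\sqrt T$ in a robust model of this kind, without addressing computation. Theirs is the closest result to Theorem 1, but it relies on episodes.

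To our knowledge, Theorem 1 gives the first $\sqrt T$ bound without resets for approximate value-preserving abstractions with loss $O(\varepsilon)$ per step.

### 3.3 Sources of the Techniques

The idea of querying a point that balances the remaining candidates comes from the fixed-point algorithm of Chen, Li and Yannakakis [7]. We find that point by a standard optimal transport argument [5]. The weight update, with its variance bonus, follows Auer et al. [4]. Discarding a model when it misses its own regret bound is standard in representation selection [22].

Section 5.6 combines the decomposition of return into gaps [21] with the determinant argument for linear bandits [1]. It is related to the linear $Q^*/V^*$ model of Du et al. [11], but assumes nothing about $Q^*$ or $V^*$ separately. The Mask domain adapts the lower bounds for misspecified linear models in [12, 18].

## 4 Abstraction Notation

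**Definition 1 ($\phi$, $G$).** An abstraction is a map $\phi$ from $\mathcal S_G$ onto a set $\mathcal Z$ of $S$ abstract states. We write $G(z)=\phi^{-1}(z)$ and $z_t=\phi(s_t)$. The agent observes only $z_t$ and its rewards.

**Definition 2 (certificate).** Let $\pi(\cdot\mid z)$ be a distribution on actions for each $z$, and let $v:\mathcal Z\to[0,B]$. The pair $(\pi,v)$ *certifies* $\rho$ if
$$\forall s\in\mathcal S_G:\qquad \sum_a\pi(a\mid\phi(s))\big[\mathcal R(s,a)+\mathcal T(v\circ\phi)(s,a)\big]\ \ge\ \rho+v(\phi(s)).\tag{1}$$

Summing (1) along a trajectory shows that $\pi$ earns at least $T\rho-B$ in expectation.

**Definition 3 ($\rho_B$, $\rho_B^{\rm mix}$).** The *certified gain* $\rho_B(\phi)$ is the largest $\rho$ certified by a pair with deterministic $\pi$. Allowing randomized $\pi$ gives $\rho_B^{\rm mix}(\phi)$.

Both maxima exist by compactness, and both lie in $[0,1]$.

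## 5 Learning with Approximate State Abstractions

We first give a guarantee for arbitrary abstractions. We then specialize it to four types, which are defined in Sections 5.5 and 5.6.

### 5.1 Main Result

> **Theorem 1.** There are agents that satisfy the following in every MDP, with probability at least $1-\delta$.
>
> **(a)** Given $B$ and any abstraction $\phi$,
> $$\sum_{t=1}^Tr_t\ \ge\ T\rho_B(\phi)-O\big(BS\sqrt{ATL^3}\big).$$
>
> **(b)** The same holds for $\rho_B^{\rm mix}(\phi)$, with error term $O(BSAL^2\sqrt T)$.
>
> **(c)** Given a countable list of pairs $(\phi_i,B_i)$ and positive weights with $\sum_iw_i\le1$, simultaneously for all $i$,
> $$\sum_{t=1}^Tr_t\ \ge\ T\rho_{B_i}(\phi_i)-\tilde O\big(B_i^2S_i^2A\sqrt T/w_i\big).$$
> For a finite list with a common $B$, the error term can be made $O\big(B\sqrt{ATL^3\sum_iS_i^2}\big)$.

In part (c) the agent observes $\phi_i(s_t)$ for the abstraction it is currently using. Listing one abstraction with $B=2,4,8,\dots$ removes the need to know $B$.

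Part (b) covers zero-sum stochastic games against an arbitrary, unobserved opponent. Take histories as ground states and the game state as $\phi$. A solution of Shapley's average-reward equation with span at most $B$ then certifies the value of the game.

> **Theorem 2.** Suppose $\operatorname{sp}(V^*)\le B-1$ and $\varepsilon\le1$. For each of the types $\tilde\phi_{a^*,\varepsilon}$, $\tilde\phi_{Q^*,\varepsilon}$, $\tilde\phi_{{\rm model},\varepsilon}$ and $\tilde\phi_{{\rm gap},\varepsilon}$, there is an agent whose regret, with probability at least $1-\delta$, is at most
> $$\eta_f\,\varepsilon T+\tilde O(\beta_f\sqrt T).$$
> The coefficients are
> $$\eta_{a^*}=\eta_{Q^*}=1,\qquad\eta_{\rm model}=2B,\qquad\eta_{\rm gap}=O(\sqrt{SAL}),$$
> with $\beta_f=BS\sqrt A$ for the first three types and $\beta_{\rm gap}=BSA$.

The first three types use the agent of Theorem 1(a), which does not need to know $\varepsilon$.

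The proof of Theorem 1 has three steps. The agent keeps weights on all possible certificates. Lemma 1 finds a policy under which any shortfall in reward is evidence against a fixed share of that weight. Lemma 2 uses this to attain any certifiable target. Lemma 3 searches for the best target.

### 5.2 Balancing the Candidates

**Definition 4 ($\mathcal H$, $\kappa$, $D$).** A *candidate* is a pair $h=(\pi_h,v_h)$ in which $v_h:\mathcal Z\to[0,B]$ takes values that are multiples of $1/T$. The set $\mathcal H$ of candidates comes in two versions.

- In the *deterministic case*, $\pi_h$ is deterministic. We set $\kappa=1/(SA)$ and $D=2S^2AL$.
- In the *mixed case*, the probabilities in $\pi_h$ are multiples of $1/(2ABT)$. We set $\kappa=1/(16SAL)$ and $D=48S^2A^2L^2$.

We have $\ln|\mathcal H|\le SL$ in the first case and $\ln|\mathcal H|\le S(A+1)L$ in the second. In both,
$$(\ln|\mathcal H|+L)/\kappa\le D.\tag{2}$$

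Rounding $v$ down changes (1) by at most $1/T$. Rounding $\pi$ moves it by at most $1/(2BT)$ in $\ell_1$, which changes (1) by at most another $1/T$. Hence the largest gain $\rho^\circ$ certified by a candidate is within $2/T$ of the certified gain.

**Lemma 1.** *For every distribution $q$ on $\mathcal H$, there are a function $u:\mathcal Z\to\mathbb R$ with $\operatorname{sp}(u)\le B$, a policy $p(a\mid z)$, and stakes $\alpha_h(z)\in[0,1]$ such that:*

1. *if $\alpha_h(z)>0$, then $v_h(z')-v_h(z)\le u(z')-u(z)$ for all $z'$;*
2. *$\alpha_h(z)\,\pi_h(a\mid z)\le p(a\mid z)$ for all $h,z,a$;*
3. *$\sum_hq_h\,\alpha_h(z)\,\pi_h(a\mid z)=\kappa\,p(a\mid z)$ for all $z,a$.*

**Proof of Lemma 1.** Candidates with $q_h=0$ get stake zero and are ignored. We first choose $u$ (Claim 1), then the policy and stakes (Claim 2).

**Claim 1.** *There is a function $u$ such that, for every $z$, the set $K(z)=\{h: z\text{ maximizes }v_h-u\}$ has $q$-mass at least $1/S$.*

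Consider
$$F(u)=\sum_hq_h\max_z\big(v_h(z)-u(z)\big)+\frac1S\sum_zu(z).$$
This function is continuous and is unchanged by adding a constant to $u$. When $\min u=0$, it is at least $\frac1S\sum_zu(z)$. It therefore has a minimizer $u$. Lowering $u(z)$ by a small $x>0$ changes $F$ by $x\,(q(K(z))-1/S)$, which must be nonnegative. This proves the claim.

Every $h\in K(z)$ satisfies the inequality in property 1. Each $K(z)$ is nonempty, so $u(z)-u(z')\le B$ for all $z,z'$.

**Claim 2.** *For each $z$, there are $p(\cdot\mid z)$ and stakes supported on $K(z)$ that satisfy properties 2 and 3.*

We choose a subset $K'\subseteq K(z)$ and let $p(\cdot\mid z)$ be the $q$-weighted average of $\pi_h(\cdot\mid z)$ over $K'$. We set $\alpha_h(z)=\kappa/q(K')$ on $K'$, and zero elsewhere. Property 3 then holds by construction.

In the deterministic case, let $K'$ consist of the members of $K(z)$ that choose the action with the largest $q$-mass at $z$. Then $q(K')\ge\kappa$, so the stakes are at most $1$ and property 2 holds.

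In the mixed case, let $m$ be $q$ conditioned on $K(z)$, and let $W=8AL$. Start from $K'=K(z)$, and write $\mu(a)=\sum_{h\in K'}m_h\pi_h(a\mid z)$ for the current $K'$. While some $h\in K'$ and some $a$ satisfy $\pi_h(a\mid z)>W\mu(a)$, remove $h$. Charge this removal to the pair $(a,j)$ for which $\pi_h(a\mid z)\in(2^{-j-1},2^{-j}]$.

When $(a,j)$ is first charged, we have $\mu(a)<2^{-j}/W$. Every candidate ever charged to $(a,j)$ is still present at that time, and contributes at least $m_h2^{-j-1}$ to $\mu(a)$. So the $m$-mass charged to $(a,j)$ is at most $2/W$. There are at most $A\log_2(4ABT)\le2AL$ pairs, so at most half of the mass is removed.

Thus $q(K')\ge1/(2S)$ and $\alpha_h(z)\le2S\kappa=1/W$. The survivors satisfy $\pi_h(a\mid z)\le W\mu(a)\le Wp(a\mid z)$, which gives property 2. ∎

### 5.3 Attaining a Target

The *deficit* of a sequence of steps, relative to a target $\rho\in[0,1]$, is the sum of $\rho-r_t$ over those steps.

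**Definition 5 (run).** A *run* with target $\rho$ and length $n\le T$ uses the parameters
$$\ell=\big\lceil\sqrt{Ln/D}\,\big\rceil,\qquad\lambda=\frac1{4B\ell}.$$
Each candidate starts with weight $1/|\mathcal H|$. The run proceeds in blocks of $\ell$ steps, the last possibly incomplete. In each block:

1. Normalize the weights to a distribution $q$, and apply Lemma 1.
2. At each step, draw $a_t\sim p(\cdot\mid z_t)$. For every $h$, record
$$b_h(t)=\frac{\alpha_h(z_t)\,\pi_h(a_t\mid z_t)}{p(a_t\mid z_t)},\qquad y_h(t)=b_h(t)\big(r_t-\rho+v_h(z_{t+1})-v_h(z_t)\big).$$
3. At the end of the block, with sums taken over its steps, let
$$Y_h=\sum_ty_h(t),\qquad N_h=\sum_t\alpha_h(z_t),\qquad c_h=8B\max\{L,\sqrt{LN_h}\}.$$
4. If $Y_h<-c_h$, *eliminate* $h$ by setting its weight to zero. Otherwise let $X_h=\min\{Y_h,c_h\}$, and multiply the weight of $h$ by $\exp(\lambda X_h+4\lambda^2B^2N_h)$.

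If all weights become zero, the run continues with arbitrary actions and zero stakes.

**Lemma 2.** *Let $C=53B\sqrt{LD}$ and suppose $\rho\le\rho^\circ$. From any starting state, with probability at least $1-\delta/T$, the deficit of every initial part of the run is at most $C\sqrt n$.*

**Proof of Lemma 2.** We show that a deficit lowers the total weight (Claim 3), while a true certificate keeps its weight (Claim 4).

By Lemma 1, $b_h(t)\in[0,1]$ and
$$\sum_hq_hb_h(t)=\sum_hq_h\alpha_h(z_t)=\kappa,\qquad|y_h(t)|\le2B\,b_h(t).\tag{3}$$

**Claim 3.** *A complete block with deficit $d$ multiplies the total weight by at most $\exp\big(\lambda\kappa(43BL-d)\big)$.*

By property 1 and (3),
$$\sum_hq_hy_h(t)\le\kappa\big(r_t-\rho+u(z_{t+1})-u(z_t)\big).$$
This holds whatever $z_{t+1}$ turns out to be, which is why no Markov property is needed. The terms in $u$ telescope over the block, so
$$\sum_hq_hY_h\le\kappa(B-d).$$

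Let $e$ be the $q$-mass eliminated in the block, and let $\sum'$ denote a sum over the survivors. Since $X_h\le Y_h$ and $\lambda|Y_h|\le1/2$,
$$\lambda\sum{}'q_hX_h\le\lambda\kappa(B-d)+e/2.\tag{4}$$

A survivor has $|X_h|\le\min\{c_h,|Y_h|\}$. If $N_h\ge L$, then $X_h^2\le64B^2LN_h$. Otherwise $X_h^2\le c_h|Y_h|\le16B^2L\sum_tb_h(t)$. By (3),
$$\sum{}'q_hX_h^2\le80B^2L\kappa\ell.\tag{5}$$

We have $|\lambda X_h|\le1/2$ and $4\lambda^2B^2N_h\le1/4$. Using $\exp(x)\le1+x+x^2$ for $x\le1$, a survivor's multiplier is at most
$$1+\lambda X_h+2\lambda^2X_h^2+6\lambda^2B^2N_h.$$
By (3), (4) and (5), the total weight is multiplied by at most
$$1-e+\lambda\kappa(B-d)+e/2+166\lambda^2B^2L\kappa\ell\ \le\ 1+\lambda\kappa(43BL-d),$$
where we used $\lambda B\ell=1/4$. This proves the claim.

**Claim 4.** *Let $h$ certify $\rho$. With probability at least $1-\delta/T$, the weight of $h$ stays at least $e^{-L}/|\mathcal H|$ throughout the run.*

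Let $\mathbb E_t$ denote expectation given everything up to and including $s_t$, before $a_t$ is drawn. By property 2, if $\alpha_h(z_t)>0$ then $p(\cdot\mid z_t)$ is positive wherever $\pi_h(\cdot\mid z_t)$ is. Hence $\mathbb E_tb_h(t)=\alpha_h(z_t)$, and (1) gives $\mathbb E_ty_h(t)\ge0$.

Put $\xi_t=y_h(t)-\mathbb E_ty_h(t)$. Then $|\xi_t|\le4B$ and $\mathbb E_t\xi_t^2\le4B^2\alpha_h(z_t)$. So for $|\theta|\le1/(4B)$, the process
$$\exp\Big(\theta\sum_t\xi_t-4\theta^2B^2\sum_t\alpha_h(z_t)\Big)\tag{6}$$
is a supermartingale.

Apply Ville's inequality to (6) over the whole run with $\theta=-\lambda$. Apply it also over each block, with $\theta=\pm2^{-j}/(2B)$ for $j=1,\dots,T$. The total failure probability is at most $3T^2e^{-L}\le\delta/T$. Assume that no failure occurs.

Let $M$ be the sum of $\xi_t$ over a block. For each $x=2^{-j}$ we have $|M|\le2B(xN_h+L/x)$.

- If $N_h\le4L$, take $x=1/2$ to get $|M|\le8BL$.
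- Otherwise, take $x$ between $\frac12\sqrt{L/N_h}$ and $\sqrt{L/N_h}$, which is possible because $N_h\le T$. This gives $|M|\le6B\sqrt{LN_h}$.

In both cases $|M|\le c_h$. Since $Y_h\ge M$, the candidate is not eliminated, and $X_h\ge M$. After any number of complete blocks, the logarithm of its weight has therefore changed by at least
$$\lambda\sum_t\xi_t+4\lambda^2B^2\sum_t\alpha_h(z_t)\ \ge\ -L.$$
This proves the claim.

The weight of $h$ is at most the total weight. By Claims 3 and 4 and by (2), the deficit of the first $k$ blocks is at most $43BLk+D/\lambda$. An incomplete block adds at most $\ell$. So every initial part of the run has deficit at most
$$43BLn/\ell+5BD\ell.$$
If $Ln\ge D$, then $\ell\le2\sqrt{Ln/D}$, and this is at most $53B\sqrt{LDn}$. If $Ln<D$, the deficit is at most $n\le\sqrt{Dn}$. ∎

### 5.4 Finding the Target

We treat a list of pairs $(\phi_i,B_i)$, with constants $C_i$ and $\rho_i^\circ$ as above. Each entry is given a spacing $\sigma_i>0$. We require that only finitely many spacings are at most $1$, and we ignore the other entries.

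**Definition 6 (stage).** Entry $i$ has one *stage* for each nonnegative target $\rho\in\{1,\,1-\sigma_i,\,1-2\sigma_i,\dots\}$. The *priority* of that stage is $\rho-\sigma_i$. The stage performs runs with $\phi_i$ and target $\rho$, of lengths $n=1,2,4,\dots$. It ends as soon as the deficit of the current run exceeds $C_i\sqrt n$.

The agent executes the stages in order of decreasing priority until time $T$. If it exhausts them, it acts arbitrarily.

**Lemma 3.** *With probability at least $1-\delta$, for every $i$,*
$$T\rho_i^\circ-\sum_tr_t\ \le\ 2\sigma_iT+4(1+\ln T)\sum_jC_j^2/\sigma_j.$$

**Proof of Lemma 3.** At most $T$ runs are started. By Lemma 2, with probability at least $1-\delta$, no stage of any entry $i$ with target at most $\rho_i^\circ$ ever ends. Assume this event and fix $i$.

If $\rho_i^\circ<\sigma_i$, the bound is trivial. Otherwise entry $i$ has a stage with target in $(\rho_i^\circ-\sigma_i,\rho_i^\circ]$. Let $\bar\rho>\rho_i^\circ-2\sigma_i$ be its priority. Every executed stage has priority at least $\bar\rho$. Hence the $k$th lowest target executed for entry $j$ is at least $\bar\rho+k\sigma_j$.

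Suppose that stage lasts $\tau$ steps. Its runs have distinct power-of-two lengths, each at most $\tau$. Its deficit is therefore at most
$$\frac{C_j\sqrt\tau}{1-2^{-1/2}}+1\le4C_j\sqrt\tau.$$
So the sum of $\bar\rho-r_t$ over the stage is at most
$$4C_j\sqrt\tau-k\sigma_j\tau\ \le\ \frac{4C_j^2}{k\sigma_j}.\tag{7}$$
Summing over $k\le T$ and over $j$ proves the lemma. ∎

**Proof of Theorem 1.** Replacing $\rho^\circ$ by the certified gain costs at most $2$ in total reward. The constant $C$ is $O(BS\sqrt AL)$ in the deterministic case and $O(BSAL^{3/2})$ in the mixed case.

For a finite list, let $\Gamma^2=\sum_jC_j^2$ and take every $\sigma_j=\Gamma\sqrt{L/T}$. The bound of Lemma 3 is then at most $6\Gamma\sqrt{LT}$. This gives (a), (b) and the last statement of (c).

For a countable list, take $\sigma_j=C_j^2/(w_j\sqrt T)$. Only finitely many of these are at most $1$. The bound becomes $\big(2C_i^2/w_i+4+4\ln T\big)\sqrt T$. ∎

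### 5.5 Optimal Values and Models: $\tilde\phi_{a^*,\varepsilon}$, $\tilde\phi_{Q^*,\varepsilon}$, $\tilde\phi_{{\rm model},\varepsilon}$

The first type below is an approximate version of the $a^*$-irrelevance abstraction of [19]. The second is the average-reward form of the main type in [2].

**Definition 7 ($\tilde\phi_{a^*,\varepsilon}$).** Each abstract state $z$ has an action $a_z$ such that $V^*(s_1)-Q^*(s_2,a_z)\le\varepsilon$ for all $s_1,s_2\in G(z)$.

**Definition 8 ($\tilde\phi_{Q^*,\varepsilon}$).** Merged states satisfy $|Q^*(s_1,a)-Q^*(s_2,a)|\le\varepsilon$ for every $a$.

**Lemma 4.** *Suppose $\operatorname{sp}(V^*)\le B-1$ and $\varepsilon\le1$. Abstractions of both types satisfy $\rho_B(\phi)\ge\rho^*-\varepsilon$. For $\varepsilon>0$, the MDP has an abstraction of the first type with at most $AB/\varepsilon$ states.*

**Proof of Lemma 4.** An abstraction of the second type is also of the first: let $a_z$ maximize $\inf_{s\in G(z)}Q^*(s,a)$.

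For the first type, let $v(z)=\inf_{s\in G(z)}Q^*(s,a_z)$. For $s\in G(z)$,
$$V^*(s)-\varepsilon\le v(z)\le Q^*(s,a_z)\le V^*(s).$$
Thus $\operatorname{sp}(v)\le B$, and
$$\mathcal R(s,a_z)+\mathcal T(v\circ\phi)(s,a_z)\ \ge\ \rho^*+Q^*(s,a_z)-\varepsilon\ \ge\ \rho^*-\varepsilon+v(z).$$
Adding a constant to $v$ gives a certificate.

For the size bound, normalize so that $\inf V^*=0$. Map $s$ to the pair consisting of an optimal action at $s$ and $\lfloor V^*(s)/\varepsilon\rfloor$. ∎

By contrast, a $Q^*$ abstraction may need $\lfloor1/(2\varepsilon)\rfloor^A$ states. To see this, let the next state always be uniform, and let the reward vectors $\mathcal R(s,\cdot)$ range over a grid of spacing $2\varepsilon$.

**Remark.** The definitions in [2] use the discounted values $V_\gamma$ and $Q_\gamma$. Monotonicity of the Bellman operator gives $|V_\gamma-\rho^*/(1-\gamma)|\le\operatorname{sp}(V^*)$. Hence
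$$\mathcal R+\mathcal TV_\gamma=Q_\gamma+(1-\gamma)\mathcal TV_\gamma\ge Q_\gamma+\rho^*-(1-\gamma)B.$$
For the discounted definitions, the same proof then yields $\rho_{2B}(\phi)\ge\rho^*-\varepsilon-(1-\gamma)B$.

**Definition 9 ($\tilde\phi_{{\rm model},\varepsilon}$).** For every action, merged states have mean rewards within $\varepsilon$, and their distributions over next abstract states are within $\varepsilon$ in total variation. We also require that, for some choice of one representative from each $G(z)$, the resulting abstract MDP has an optimality equation with a solution $(\rho_A,v)$ satisfying $\operatorname{sp}(v)\le B-1$.

**Lemma 5.** *Such an abstraction satisfies $\rho_B(\phi)\ge\rho^*-2B\varepsilon$.*

**Proof of Lemma 5.** Replacing $s$ by its representative changes $\mathcal R(s,a)+\mathcal T(v\circ\phi)(s,a)$ by at most $B\varepsilon$. So $v$, together with its greedy policy, certifies $\rho_A-B\varepsilon$.

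Likewise, $\mathcal R(s,a)+\mathcal T(v\circ\phi)(s,a)\le\rho_A+B\varepsilon+v(\phi(s))$ for every $s$ and $a$. Summing along an optimal trajectory gives $\rho^*\le\rho_A+B\varepsilon$. ∎

### 5.6 Boltzmann Distributions: $\tilde\phi_{{\rm gap},\varepsilon}$

Two states have the same Boltzmann distribution over $Q^*$ exactly when they have the same gaps. Their values may still be far apart. Abel et al. [2] additionally assume that the normalizing terms are close, which reduces this type, and their multinomial type, to a $Q^*$ abstraction. We drop that assumption for the Boltzmann type and give a separate argument.

**Definition 10 ($\tilde\phi_{{\rm gap},\varepsilon}$).** Merged states satisfy $|\Delta(s_1,a)-\Delta(s_2,a)|\le\varepsilon$ for every $a$.

This holds whenever their Boltzmann log-probabilities agree to within $\varepsilon/2$.

**Lemma 6.** *Suppose $\operatorname{sp}(V^*)\le B-1$. There is an agent that, given $B$, $\varepsilon$ and such an abstraction, has regret $O\big(BSAL^{3/2}\sqrt T+\varepsilon T\sqrt{SAL}\big)$ with probability at least $1-\delta$.*

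**Proof of Lemma 6.** We show that the reward over any interval is nearly linear in the visit counts (Claim 5), and then act optimistically.

Let $d=SA+1$. Let $\mathcal W$ be the set of vectors $w=(\rho,\theta)$ with $\rho\in[0,1]$, $\theta\in[0,B]^{\mathcal Z\times\mathcal A}$, and $\min_a\theta(z,a)=0$ for every $z$. Let $w^*=(\rho^*,\theta^*)\in\mathcal W$, where $\theta^*(z,\cdot)$ is the gap vector of some member of $G(z)$. Let $x_t=(1,-e_{z_t,a_t})\in\mathbb R^d$, where $e_{z,a}$ is a standard basis vector, and put $\beta=2B\sqrt L$.

**Claim 5.** *With probability at least $1-\delta$, every interval of $n$ steps satisfies*
$$\Big|\sum_t\big(r_t-\langle w^*,x_t\rangle\big)\Big|\le\beta\sqrt n+\varepsilon n.\tag{8}$$

By the optimality equation,
$$r_t=\rho^*-\Delta(s_t,a_t)+V^*(s_t)-V^*(s_{t+1})+\xi_t,$$
where $\xi_t$ is a martingale difference whose conditional range has length at most $B$. The values telescope, and $|\Delta(s_t,a_t)-\theta^*(z_t,a_t)|\le\varepsilon$. The Azuma–Hoeffding inequality and a union bound over intervals give the claim.

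The agent works in epochs. Let $n_k$, $R_k$ and $\mathbf x_k$ be the length, the total reward and the sum of $x_t$ in epoch $k$. Put
$$\Lambda_k=I+\sum_{j<k}\mathbf x_j\mathbf x_j^\top/n_j.$$
Among the $w\in\mathcal W$ that satisfy (8) in place of $w^*$ on all earlier epochs, the agent picks $w_k=(\rho_k,\theta_k)$ with the largest $\rho_k$. It plays actions with $\theta_k(z,a)=0$. The epoch ends at the first step at which $\|\mathbf x_k\|^2_{\Lambda_k^{-1}}>n_k$.

Since $\|x_t\|=\sqrt2$, we always have $\|\mathbf x_k\|_{\Lambda_k^{-1}}\le3\sqrt{n_k}$. Each completed epoch at least doubles $\det\Lambda_k$, while $\operatorname{tr}\Lambda_k\le d+2T$. So there are at most $K=2dL$ epochs.

On the event of Claim 5, $w^*$ is always eligible. Hence $n_k\rho^*\le n_k\rho_k=\langle w_k,\mathbf x_k\rangle$, and
$$\|w_k-w^*\|^2_{\Lambda_k}\le B^2d+4\sum_{j<k}(\beta+\varepsilon\sqrt{n_j})^2\le9\big(\beta\sqrt K+\varepsilon\sqrt T\big)^2.$$
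By (8) and the Cauchy–Schwarz inequality,
$$n_k\rho^*-R_k\le\langle w_k-w^*,\mathbf x_k\rangle+\beta\sqrt{n_k}+\varepsilon n_k\le10\sqrt{n_k}\,\big(\beta\sqrt K+\varepsilon\sqrt T\big).$$
Summing over epochs, with $\sum_k\sqrt{n_k}\le\sqrt{KT}$, proves the lemma. ∎

Theorem 2 now follows from Theorem 1(a) and Lemmas 4, 5 and 6.

### 5.7 A Lightweight Agent

**Lemma 7.** *There is an agent that stores $O(S)$ numbers and, with probability at least $1-\delta$, earns at least*
$$T\rho_B(\phi)-O\big(B(SAL)^{1/3}T^{2/3}\big).$$
*Apart from initializing each run, it uses $O(1)$ arithmetic operations per step.*

**Proof of Lemma 7.** We replace the run of Definition 5. Let $\zeta=B(SAL/n)^{1/3}$ and $\Theta=B^2L/(2\zeta)$. We will show that if $\rho\le\rho_B(\phi)$, then with probability at least $1-\delta/T$ the deficit never exceeds $8\zeta n$. This is trivial if $\zeta>1$, so assume $\zeta\le1$.

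Each $z$ has a value $u(z)$, initially $B$, a current action, and a counter, initially $0$. At $z_t$, play the current action and add
$$r_t-\rho+2\zeta+u(z_{t+1})-u(z_t)$$
to the counter of $z_t$. When the counter falls below $-\Theta$, reset it and move to the next action in cyclic order. After each full cycle through the actions, replace $u(z)$ by $\max\{u(z)-\zeta,0\}$.

Let $(\pi,v)$ certify $\rho$, with $\pi$ deterministic. Put $g_t=r_t-\rho+\zeta+v(z_{t+1})-v(z_t)$. On steps with $a_t=\pi(z_t)$, the variable $g_t$ has conditional mean at least $\zeta$ and range of length at most $2B$. Hoeffding's lemma then gives $\mathbb E_t\exp(-2\zeta g_t/B^2)\le1$. Apply Ville's inequality from each time step, for the abstract state occupied at that step. With probability at least $1-\delta/T$, the sum of $g_t$ over consecutive plays of any pair $(z,\pi(z))$ is never below $-\Theta$.

On this event, $u\ge v$ at all times. Indeed, suppose $u\ge v$ and $u(z)<v(z)+\zeta$. Then each increment of the counter for $(z,\pi(z))$ is at least $g_t$, so that action is not abandoned and $u(z)$ is not lowered.

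Each $u(z)$ is therefore lowered at most $B/\zeta$ times, and counters are started at most $2SAB/\zeta$ times in total. No counter falls below $-\Theta-2B$. The terms $u(z_{t+1})-u(z_t)$ sum to at most $SB$, which bounds the total decrease of $u$. So the deficit is at most
$$2\zeta n+SB+\frac{2SAB}\zeta(\Theta+2B)\ \le\ 2\zeta n+\frac{6SAB^3L}{\zeta^2}\ =\ 8\zeta n.$$

Now use Definition 6 with the threshold $Cn^{2/3}$, where $C=8B(SAL)^{1/3}$. In the proof of Lemma 3, inequality (7) becomes
$$4C\tau^{2/3}-k\sigma\tau\le10C^3/(k\sigma)^2.$$
The total loss is $2\sigma T+O(C^3/\sigma^2)$. Take $\sigma=CT^{-1/3}$. ∎

### 5.8 Necessity of Certificates

The *abstract behavior* of a ground state consists of its abstract state and, for each action, its mean reward and its distribution over next abstract states. No guarantee based only on which behaviors occur can exceed what certificates give.

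**Lemma 8.** *Let $\phi$ be an abstraction of a finite MDP, and fix $T$. There is an MDP, all of whose states have abstract behaviors found in the first, in which every agent earns at most $T\sup_B\rho^{\rm mix}_B(\phi)$ in expectation.*

**Proof of Lemma 8.** Define
$$(\Psi v)(z)=\max_p\min_{s\in G(z)}\sum_ap(a)\big[\mathcal R(s,a)+\mathcal T(v\circ\phi)(s,a)\big],$$
where $p$ ranges over distributions on actions. Let $\rho=\frac1T\min_z(\Psi^T0)(z)$.

The new MDP starts in a minimizing $z$ and counts the remaining steps. On entering $z$ with $k$ steps left, it draws a fresh member of $G(z)$ from the minimax distribution for $(\Psi^k0)(z)$. By induction on $k$, no agent earns more than $T\rho$ in expectation.

To certify $\rho$, we use a standard construction [13]. Let $v=\max_{0\le k<T}(\Psi^k0-k\rho)$. The map $\Psi$ is monotone and commutes with adding constants, and $\Psi^T0-T\rho\ge0$. Hence
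$$\Psi v\ \ge\ \rho+\max_{1\le k\le T}(\Psi^k0-k\rho)\ \ge\ \rho+v.\qquad∎$$

## 6 Example Domains

We use four domains to mark the limits of the results. Guess concerns the coefficient of $\varepsilon$, Lock the choice of benchmark, Walk the size of abstractions, and Mask the Boltzmann type.

### 6.1 Guess

At each step the state is a fresh, uniformly random action $b$. The agent receives $\varepsilon$ if it plays $b$, and $0$ otherwise. Merging all states gives a $\tilde\phi_{Q^*,\varepsilon}$ abstraction, and every agent that uses it loses $(1-1/A)\varepsilon$ per step in expectation. So the coefficient $\eta_{Q^*}=1$ cannot be replaced by a smaller constant.

### 6.2 Lock

Time runs in cycles of $H$ steps, and the abstract state is the position in the cycle. The agent receives $1$ at the end of a cycle if its $H$ binary actions matched a hidden, uniformly random string. It receives nothing otherwise.

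Some abstract policy is exactly optimal. Yet any agent sees a reward within $k$ cycles with probability at most $k2^{-H}$. So the benchmark in Theorem 1 cannot be replaced by the gain of the best abstract policy.

### 6.3 Walk

This domain shows that the size bound in Lemma 4 is tight for small $\varepsilon$.

Let $0<\varepsilon\le1/(32B)$ and $M=\lceil1/\varepsilon\rceil$. A state is a triple $(j,y,b)$ with $j\in\{1,\dots,B\}$, $y\in\{1/M,\dots,1\}$ and $b\in\mathcal A$. Whatever the action, $j$ moves up or down by one with equal probability, staying put if the move would leave the range. The coordinates $y$ and $b$ are redrawn uniformly.

Put $V^*(j,y,b)=(j+y)/8$. Action $b$ has reward $\frac12+V^*(s)-\mathbb E[V^*(s')\mid s]$, and every other action has reward $\frac14$ less. These rewards lie in $[0,1]$, the function $V^*$ solves the optimality equation, and $\rho^*=\frac12$.

**Lemma 9.** *In Walk, any abstraction that certifies $\rho^*-\varepsilon$ has at least $AB/(136\varepsilon)$ states. This holds for randomized policies and for any span.*

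**Proof of Lemma 9.** Let $f=v\circ\phi-V^*$. Let $\bar f(j)$ be the average of $f$ over $y$ and $b$, and let $g(j)=\mathbb E[f(s')\mid j]$. Condition (1) says
$$g(j)+\varepsilon-f(s)\ \ge\ \tfrac14\big(1-\pi(b\mid\phi(s))\big)\ \ge\ 0.\tag{9}$$
The uniform distribution is stationary, so the left side has average $\varepsilon$. It is therefore at most $2\varepsilon$ on at least half of the states, which we call *tight*. Tight states have $\pi(b\mid\phi(s))>\frac12$, so merged tight states share the same $b$.

Let $d_j=\bar f(j+1)-\bar f(j)$, with $d_0=d_B=0$. Averaging (9) over $y$ and $b$ gives $d_j-d_{j-1}\ge-2\varepsilon$, so $d_j\ge-1/16$. Hence $g(j+1)-g(j)=(d_{j+1}+d_{j-1})/2\ge-1/16$. The quantity $j/8+g(j)$ thus grows by at least $1/16$ with each unit of $j$.

At a tight state, $v(\phi(s))$ is within $\varepsilon$ of $(j+y)/8+g(j)$. So the tight states of one abstract state have at most $4$ values of $j$, and at most $17$ values of $y$ for each. There are at least $ABM/2$ tight states, and at most $68$ in each abstract state. ∎

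### 6.4 Mask

This domain shows that the factor $\sqrt S$ in $\eta_{\rm gap}$ is needed.

Time runs in cycles of $S=2H$ steps. There are two actions, and the abstract state is the position in the cycle. Let $T$ be a multiple of $S$, let $0<\varepsilon\le1/(4\sqrt S)$, and put $g=\varepsilon\sqrt{H/(8\ln(4T))}$.

The first half of a cycle has no reward. Let $k$ be the number of its actions that differ from a hidden, uniformly random string. Each state in the second half contains a fresh hidden coin. Its reward is Bernoulli with mean
$$\tfrac12+g\big(\tfrac12-\tfrac kH\big)-\varepsilon\,x(k)\,\mathbf 1\{a\ne\text{coin}\},$$
where $x(k)$ is $\frac12+\frac{2g}\varepsilon\big(\frac12-\frac kH\big)$ clipped to $[0,1]$.

In the first half, a wrong action has gap exactly $g$. In the second half, all gaps are at most $\varepsilon$. So this is a $\tilde\phi_{{\rm gap},\varepsilon}$ abstraction, and $\operatorname{sp}(V^*)\le S$.

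**Lemma 10.** *In Mask, every agent has expected regret at least $\frac1{32}\,\varepsilon T\sqrt{S/\ln(4T)}$.*

**Proof of Lemma 10.** Call a cycle *ordinary* if $|k/H-\frac12|\le\varepsilon/(4g)$. In an ordinary cycle, averaging over the coins makes the second-half rewards independent Bernoulli variables with mean $\frac12-\frac\varepsilon4$.

Until the first cycle that is not ordinary, we may therefore couple the agent with a copy that always receives such rewards. The copy's actions are independent of the hidden string. By Hoeffding's inequality, each of its cycles fails to be ordinary with probability at most $2\exp(-H\varepsilon^2/(8g^2))=1/(2T)$. So every cycle of the real agent is ordinary with probability at least $\frac12$.

Optimal behavior earns $H(1+g)/2$ per cycle. Conditioned on everything up to the end of its first half, a cycle has nonnegative expected regret, and an ordinary cycle has expected regret at least $gH/2$. Summing over the $T/(2H)$ cycles gives at least $gT/8$. ∎

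## 7 Conclusion

An agent can learn efficiently with an abstraction that is not Markov and that does not preserve the values of bad actions. Whatever average reward can be certified on the abstract states can be earned from a single trajectory, with regret $\tilde O(BS\sqrt{AT})$. For approximate $Q^*$ abstractions, the remaining loss is $\varepsilon$ per step. For small $\varepsilon$, the number of abstract states needed to certify $\varepsilon$-optimal behavior is $\Theta(AB/\varepsilon)$ in the worst case.

Three questions remain open. First, our $\sqrt T$ agent takes exponential time and our lightweight agent has regret of order $T^{2/3}$. We do not know whether one agent can have both advantages. Second, the known lower bound for true MDPs is $\Omega(\sqrt{BSAT})$ [16]. Theorem 1(a) is thus optimal in $T$ and $A$ up to logarithms, but a factor $\sqrt{BS}$ is undetermined. Third, it would be useful to extend certificates to temporally extended actions, which may allow still smaller abstractions.

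## References

1. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
2. D. Abel, D. E. Hershkowitz, M. L. Littman. Near optimal behavior via approximate state abstraction. ICML, 2016; arXiv:1701.04113.
3. A. Appel, V. Kosoy. Regret bounds for robust online decision making. COLT, 2025.
4. P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
5. F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
6. P. L. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
7. X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.
8. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994. (Background for Section 2.)
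9. S. Dong, B. Van Roy, Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
10. S. Dong, B. Van Roy, Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. *JMLR*, 2022.
11. S. S. Du, S. M. Kakade, J. D. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. ICML, 2021.
12. S. S. Du, S. M. Kakade, R. Wang, L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
13. S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS*, 2004.
14. R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 2000.
15. M. Hutter. Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science*, 2016.
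16. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
17. M. Kattenbelt, M. Kwiatkowska, G. Norman, D. Parker. A game-based abstraction-refinement framework for Markov decision processes. *Formal Methods in System Design*, 2010.
18. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
19. L. Li, T. J. Walsh, M. L. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.
20. S. J. Majeed, M. Hutter. Exact reduction of huge action spaces in general reinforcement learning. AAAI, 2021.
21. S. A. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 2003.
22. R. Ortner, O.-A. Maillard, D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. ALT, 2014.
23. Y. Tian, Y. Wang, T. Yu, S. Sra. Online learning in unknown Markov games. ICML, 2021.
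24. B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 2006.
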